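# HOW MANY DISTANCES DOES CHANGE-POINT DETECTION NEED? NEAR-TIGHT BOUNDS FOR RANDOM OBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Change-point methods for random objects see the data through pairwise distances, which can be expensive to compute. We ask how long the segments of an independent sequence of length $n$ must be for the changes to be found with at most $an$ distance evaluations, in the worst case over separable metric spaces. Consider changes of size $\varepsilon\le 1/100$ carried by $N$ sets at a common scale, near each of which one law dominates the other. Up to a power of $\log n$, the answer for every budget $a>0$ is

$$\max\Big\{\frac{N}{a\varepsilon^2},\ \frac{N}{\sqrt a\,\varepsilon^2},\ \frac{\sqrt N}{\varepsilon^2},\ \frac{N}{a^{1/4}\varepsilon^{3/2}},\ \frac{N^{4/5}}{\varepsilon^{6/5}}\Big\}.$$

The lower bound covers every adaptive choice of distances. The upper bound is attained by a variant of distance profiles that needs no knowledge of $N$, $\varepsilon$, the scale or the space. When $\min(a,N)\le\varepsilon^{-2}$, the same boundary holds without any regularity of the laws, for changes separated in a transport sense at a given resolution. For Hölder-smooth changes on spaces with polynomial covering numbers, it follows that a near-linear number of distances gives only the estimation rate in the worst case, and not the faster testing rate.

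## 1 INTRODUCTION

Networks, probability distributions and covariance matrices are often analysed as points of a metric space. For such data a single distance may require an optimal transport or a matching computation. The number of distances that a method evaluates is therefore a basic measure of its cost.

General change-point methods for these data use kernels (Arlot et al., 2019), similarity graphs (Chen & Zhang, 2015), energy distances (Matteson & James, 2014), or the distance profiles of Dubey et al. (2024). Dubey & Zheng (2026) scan differences of profiles. Anonymous (2026) fits profiles by penalized least squares, a method called DPDCP, and proves an oracle inequality. DPDCP uses the full distance matrix. Its authors propose sampling anchors and radii to reduce the cost, and leave the theory of that proposal open. A more basic question is which changes any method can detect on a given budget of distances.

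Cheaper two-sample tests have been built from disjoint pairs (Gretton et al., 2012), blocks and incomplete U-statistics (Ramdas et al., 2015; Schrab et al., 2022), and coresets (Domingo-Enrich et al., 2023). Choi & Kim (2024) and Choi et al. (2026) obtain minimax kernel tests in subquadratic time. These papers analyse particular tests. We know of no published lower bound for nonparametric change-point detection that covers every way of choosing the distances.

This paper gives upper and lower bounds that agree up to logarithmic factors, in the worst case over metric spaces. For a class of regular changes they agree at every budget, from sublinear to the full matrix. For changes with no regularity, separated at a given resolution, they agree when $\min(a,N)\le\varepsilon^{-2}$. The upper bounds compare a set of anchors with many observations, as distance profiles do. So the anchor design is a near-optimal way to spend a budget, once the balls are made disjoint and weighted by their occupancy.

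The closest earlier results concern distribution testing. Chan et al. (2014) determine the sample size needed to compare two discrete laws, and we use their statistic. Diakonikolas et al. (2015) obtain the rate $\max\{\sqrt N/\varepsilon^2,N^{4/5}/\varepsilon^{6/5}\}$ for laws on the line that differ on $N$ intervals, with unrestricted access to the samples. Our boundary takes that value when the budget is unlimited. Diakonikolas et al. (2019) introduce a bipartite collision test, and give a memory-limited closeness test whose sample size resembles our second term, without a lower bound for closeness. Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound the number of kernel evaluations needed for learning. Black & Ye (2025) trade samples against a different kind of query. Our upper bounds must handle balls that overlap arbitrarily in an unknown space, and our lower bounds must constrain observations and adaptive distance evaluations together.

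## 2 METHODOLOGY

### 2.1 The Budget Model and Two Classes of Changes

**Assumption 1** *The observations $X_1,\dots,X_n$ are independent random elements of a separable metric space $(\Omega,d)$. There are indices $0=t_0<t_1<\dots<t_{K+1}=n$ such that $X_i$ has law $P_k$ for $t_k<i\le t_{k+1}$, and $P_{k-1}\ne P_k$.*

The spacing of change $k$ is $m_k=\min(t_k-t_{k-1},t_{k+1}-t_k)$. A *procedure with budget $a>0$* repeatedly chooses a pair $(i,j)$ and receives $d(X_i,X_j)$, at most $an$ times in all. Its choices may be random and may depend on earlier answers. It has no other access to the data, and its computation is unrestricted. A kernel that is a function of the distance costs one evaluation per entry.

For two laws $P,Q$, write

$$M=\frac{P+Q}2,\qquad f=\frac{d(P-Q)}{d(P+Q)},\qquad \bar f(A)=\frac{P(A)-Q(A)}{P(A)+Q(A)}.$$

Their total variation distance is $\int|f|\,dM$. Throughout, $N\ge1$ is an integer and $0<\varepsilon\le1$.

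**Definition 1 (regular changes)** *The pair $(P,Q)$ belongs to $\mathcal R(N,\varepsilon)$ if there are $r\ge0$, at most $N$ disjoint Borel sets $V_j$ of diameter at most $r$, and numbers $\eta_j\in(0,1]$ such that:*

- *on $\{x:d(x,V_j)\le2r\}$, either $f\ge\eta_j$ holds $M$-a.e. or $f\le-\eta_j$ holds $M$-a.e.;*
- $\sum_j\eta_jM(V_j)\ge\varepsilon$.

Nothing is assumed about the laws away from these neighbourhoods, or about the geometry of $\Omega$. The class contains smooth changes (Corollary 1).

**Definition 2 (transport-separated changes)** *For $r\ge0$, the pair $(P,Q)$ belongs to $\mathcal T_r(N,\varepsilon)$ if $N$ sets of diameter at most $r$ cover a set of full $M$-measure, and every coupling $(X,Y)$ of $P$ and $Q$ satisfies*

$$\mathbb P\{d(X,Y)>2r\log_2(20n)\}\ge\varepsilon .$$

On a totally bounded space, every pair of distinct laws lies in such a class. This includes the pair of Davies (1971), which agrees on all balls and therefore has identical distance profiles.

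### 2.2 Carved Distance Profiles

Fix $\alpha\in(0,1/2]$ and put $L=\log_2(2n/\alpha)$. The distance profile of $P$ at $w$ is the function $r\mapsto P(B(w,r))$, where $B(w,r)$ is the closed ball. Given anchors $W_1,W_2,\dots$ and radii $r_1,r_2,\dots$, we make the balls disjoint by forming the *cells*

$$A_l=B(W_l,r_l)\setminus\bigcup_{l'<l}B(W_{l'},r_{l'}).\tag{1}$$

This carving is standard in metric decomposition (Linial & Saks, 1993; Călinescu et al., 2005).

Take further observations $Z_1,\dots,Z_p$, called *probes*. Each has a label $\theta_i=\pm1$ recording the side of a candidate change from which it came. Let $n_l$ be the number of probes in $A_l$, and let $S_l$ be the sum of their labels. To *test* a group of $b$ cells, we reject if

$$T=\sum_{l:\,n_l>0}\Big(\frac{S_l^2}{n_l}-1\Big)>2\sqrt{5bL}+10L,\tag{2}$$

where the sum runs over the group. With one anchor, $T+1$ is a standardized squared difference of two empirical distance profiles. Because the cells are disjoint, the same threshold is valid in every metric space.

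### 2.3 Implementation

Let $C_0\ge1$ be a universal constant, fixed in the proof of Theorem 1. Put $R=\lceil C_0L\rceil$. Let $a_0$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $a/(C_0L^3)$.

**Windows and streams.** For $g=1,2,4,\dots$, put $h=2gR$ and consider all windows $((i-1)h,(i+2)h]\subset(0,n]$ with $i$ an integer. Pair the observations in the first third of a window with those in the last third, in order. From each pair keep one observation, chosen by a fair coin. Label it $+1$ if it is the earlier one and $-1$ otherwise. Divide the $h$ retained observations into $R$ *streams*, each with $g$ anchors and $g$ probes.

Each stream is processed by one of two schemes. In both, $p$ runs over the powers of two with $1\le p\le\min(g,a_0g)$, and tests use the first $p$ probes.

**(S1)** Evaluate all distances between these probes and the first $b_p=\min(g,a_0g/p)$ anchors. A group is either one of these anchors alone, or the first $b$ of them, where $b\le b_p$ is a power of two. For each group and each distance $r$ evaluated for it, form the cells (1) within the group, with common radius $r$, and test them.

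**(S2)** This scheme takes a resolution $r$ as input. Give anchor $l$ the radius $r\xi_l$, where the $\xi_l$ are independent and $\mathbb P(\xi_l=i)=2^{-i}$ for $i\ge1$. This defines cells $A_1,\dots,A_g$, most of which are never computed. For each index block $I=\{1\},(1,2],(2,4],\dots,(g/2,g]$, draw $\min(|I|,a_0g/p)$ indices from $I$ without replacement. Test each drawn cell alone, and test them all together.

To decide in (S2) whether a probe lies in $A_l$, first evaluate its distance to $W_l$. Only if it lies in that ball, try $W_1,\dots,W_{l-1}$ in turn, stopping at the first ball that contains it. Abandon the stream, without rejecting, if it would need more than $2ag/L$ distances.

**Segmentation.** A window is *rejected* if any test in any of its streams rejects. The output $\widehat T$ is a smallest set of change points for which no estimated segment contains a rejected window. Put $\widehat K=|\widehat T|$. This rule follows Frick et al. (2014), and a greedy pass over the right endpoints of the windows computes it.

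There are at most $L$ values of $g$, and at most $n/(2g)$ streams for each. Every stream uses at most $2ag/L$ distances. Hence both schemes have budget $a$.

## 3 THEORETICAL ANALYSIS

Define

$$m_0(N,\varepsilon,a)=\frac{N}{\varepsilon^2\min\{a,\sqrt a,\sqrt N\}},\qquad m_\star(N,\varepsilon,a)=\max\Big\{m_0,\ \frac{N}{a^{1/4}\varepsilon^{3/2}},\ \frac{N^{4/5}}{\varepsilon^{6/5}}\Big\}.\tag{3}$$

The last two terms are at most $m_0^{1/2}(N/\varepsilon)^{1/2}$ and $m_0^{2/5}(N/\varepsilon)^{3/5}$, respectively. Consequently,

$$m_\star=m_0\ge N/\varepsilon\ \text{ if }\min(a,N)\le\varepsilon^{-2},\qquad m_\star\le N/\varepsilon\ \text{ otherwise}.\tag{4}$$

### 3.1 Detection Guarantee

For each change $k$, choose any admissible $(N_k,\varepsilon_k)$ and define $\mu_k$ as follows.

- Under (S1), if $(P_{k-1},P_k)\in\mathcal R(N_k,\varepsilon_k)$, put $\mu_k=m_\star(N_k,\varepsilon_k,a)$.
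- Under (S2) with resolution $r$, if $(P_{k-1},P_k)\in\mathcal T_r(N_k,\varepsilon_k)$, put $\mu_k=\max\{m_0(N_k,\varepsilon_k,a),N_k/\varepsilon_k\}$.

Put $\mu_k=\infty$ if there is no admissible choice.

**Theorem 1** *There is a universal constant $C$ such that, under Assumption 1 and for either scheme, the following hold together with probability at least $1-\alpha$.*

*(i) $\widehat K\le K$.*

*(ii) For every $k$ with $m_k\ge CL^{12}\mu_k$, some $\widehat t\in\widehat T$ satisfies $|\widehat t-t_k|<CL^{12}\mu_k/2$.*

*In particular, $\widehat K=K$ on this event if every change satisfies the condition in (ii).*

**Remark 1** Part (i) needs no condition on the changes. The only inputs of (S1) are $a$ and $\alpha$, and the parameters $N_k$, $\varepsilon_k$ and $r$ may differ between changes. Scheme (S1) chooses its distances in advance. Scheme (S2) chooses them adaptively.

### 3.2 Lower Bound for All Adaptive Procedures

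**Theorem 2** *There is a universal $c>0$ with the following property. Let $m\ge1$, $n\ge2m$, $a>0$ and $0<\varepsilon\le1/100$. Suppose that $m\le c\,m_\star(N,\varepsilon,a)$.*

*(a) There is a finite metric space on which every procedure with budget $a$ has $\mathbb P(\widehat K\ne K)\ge1/4$ for some sequence satisfying Assumption 1, with all segments of length at least $m$ and all changes in $\mathcal R(N,\varepsilon)$.*

*(b) If also $N\ge4$ and $\min(a,N)\le\varepsilon^{-2}$, the same holds with $\mathcal T_r(N,\varepsilon)$ in place of $\mathcal R(N,\varepsilon)$, for every $r\ge0$.*

*The procedure may know the metric space and all the parameters.*

**Remark 2** By Theorems 1 and 2, the minimax spacing for regular changes is as follows, up to the factor $CL^{12}$.

| Distances per observation | Spacing |
|---|---|
| $a\le1$ | $N/(a\varepsilon^2)$ |
| $1\le a\le\min(N,\varepsilon^{-2})$ | $N/(\sqrt a\,\varepsilon^2)$ |
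| $a\ge\min(N,\varepsilon^{-2})$ | $\max\{\sqrt N/\varepsilon^2,\ N/(a^{1/4}\varepsilon^{3/2}),\ N^{4/5}/\varepsilon^{6/5}\}$ |

By (4), the same is true for transport-separated changes in the range of Theorem 2(b). For regular changes with fixed $\varepsilon$, the shortest detectable spacing is about $N^{4/5}$, and reaching it requires about $N^{4/5}$ distances per observation. A cost quadratic in the segment length is then unavoidable, up to logarithms.

### 3.3 Consequences

Fix $s\in(0,1]$ and $D>0$. Consider metric spaces that, for every $\rho\in(0,1]$, can be covered by at most $2\rho^{-D}$ sets of diameter at most $\rho$. Call a change *smooth* if $f$ has a version with $|f(x)-f(y)|\le d(x,y)^s$.

**Corollary 1** *Let $n=2m$, $\varepsilon\le1/100$ and $1\le a\le\min(\varepsilon^{-2},\varepsilon^{-D/s})$. Consider testing no change against a smooth change at $m$ of total variation at least $\varepsilon$, with budget $a$ and both error probabilities at most $1/4$, uniformly over these spaces. Put*

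$$\bar m=\varepsilon^{-2-D/s}/\sqrt a .$$

*This is possible if $m\ge C\bar m\log^{12}(1/\varepsilon)$ and impossible if $m\le c\bar m$, where $c,C>0$ depend only on $s$ and $D$.*

**Remark 3** With polylogarithmic $a$, the detectable size is $m^{-s/(2s+D)}$ up to logarithms, which is the usual estimation rate. The classical testing rate is $m^{-2s/(4s+D)}$ (Ingster, 1987; Arias-Castro et al., 2018). When $D\le2s$, Corollary 1 shows that about $\varepsilon^{-D/s}$ distances per observation are necessary and sufficient to reach it.

**Remark 4** The family in Lemma 5 allows two direct comparisons. With $a=1$, scheme (S1) detects its changes at spacing about $N/\varepsilon^2$.

- A test based on fixed disjoint pairs needs spacing of order at least $N/\varepsilon^4$. Its distances are independent, and each has $\chi^2$-divergence $16\varepsilon^4/N$ from its null law.
- Every ball in this family satisfies $|P(B)-Q(B)|\le2\varepsilon/N$. The squared profile signal of DPDCP is therefore at most $4\varepsilon^2/N^2$ for every probability weight. Although DPDCP uses all distances, this signal exceeds the $1/n$ remainder in its oracle inequality only when $n$ is at least of order $N^2/\varepsilon^2$.

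## 4 CONCLUSION

For regular changes in arbitrary separable metric spaces, we have determined the worst-case trade-off between segment length and distance evaluations, up to logarithms and at every budget. Carved distance profiles attain it without a bandwidth or a fitted penalty. Choosing distances adaptively cannot improve on them by more than logarithmic factors. When $\min(a,N)\le\varepsilon^{-2}$, the same trade-off holds for transport-separated changes with no regularity. Appendix A.2 describes what remains open.

## REFERENCES

Anonymous. Nonparametric multiple change-point detection for random objects. Submitted to ICLR 2027, 2026.

E. Arias-Castro, B. Pelletier, and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30, 2018.

S. Arlot, A. Celisse, and Z. Harchaoui. A kernel multiple change-point algorithm via model selection. *Journal of Machine Learning Research*, 20, 2019.

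T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 60, 2013.

H. Black and C. Ye. Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269, 2025.

G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

H. Chen and N. Zhang. Graph-based change-point detection. *The Annals of Statistics*, 43, 2015.

I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976, 2024.

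I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.

R. O. Davies. Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 1971.

I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In *FOCS*, 2015.

C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Compress then test: powerful kernel testing in near-linear time. In *AISTATS*, 2023.

P. Dubey, Y. Chen, and H.-G. Müller. Metric statistics: exploration and inference for random objects with distance profiles. *The Annals of Statistics*, 52, 2024.

P. Dubey and M. Zheng. Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025, 2026.

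M. Fernandez, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. In *ICML*, 2019.

K. Frick, A. Munk, and H. Sieling. Multiscale change point inference. *Journal of the Royal Statistical Society B*, 76, 2014.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 1987.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28, 2000.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

D. S. Matteson and N. A. James. A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association*, 109, 2014.

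H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

A. Schrab, I. Kim, B. Guedj, and A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. In *NeurIPS*, 2022.

## A TECHNICAL APPENDICES

### A.1 Proofs

The letters $c,C$ denote positive universal constants that may change from line to line.

#### A.1.1 Proof of Theorem 1

Suppose the first and last thirds of a window have laws $P$ and $Q$. The retained pairs $(Z,\theta)$ are then i.i.d., with $Z\sim M$ and $\mathbb E[\theta\mid Z]=f(Z)$. We call each of its streams a *$(P,Q)$-stream*.

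Put $\phi(\lambda)=\lambda^2/(1+\lambda)$. This function is increasing and convex on $[0,\infty)$, and $\phi(\lambda)\ge\frac12\lambda\min(1,\lambda)$.

**Lemma 1** *Consider the test (2) with $b$ disjoint cells and $p$ probes.*

*(a) If the labels are independent fair signs, independent of the cells and probes, the test rejects with probability at most $e^{-5L}$.*

*(b) There is a universal $C_1$ with the following property. Let the cells be fixed and the probes come from a $(P,Q)$-stream. Suppose that $|\bar f(A_l)|\ge\eta$ for all $l$ in a set $G$, and*

$$\eta^2\sum_{l\in G}\phi(pM(A_l))\ge C_1L\sqrt b.\tag{5}$$

*Then the test rejects with probability at least $1/2$.*

*Proof.* (a) Given the cells and probes, the variables $S_l/\sqrt{n_l}$ are independent and 1-sub-Gaussian. Hence $\mathbb Ee^{\lambda S_l^2/n_l}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$, and $\log\mathbb Ee^{\lambda T}\le b\lambda^2/(1-2\lambda)$. The Chernoff bound gives $\mathbb P(T>2\sqrt{bx}+2x)\le e^{-x}$, as in Laurent & Massart (2000, Lemma 1). Take $x=5L$.

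(b) Condition (5) forces $p\ge2$. Put $\lambda_l=pM(A_l)$ and $Y=\sum_{l\in G}(n_l-1)_+$. Binomial moments give

$$\mathbb E[n_l^2(n_l-1)]\le(\lambda_l+2)\,\mathbb E[n_l(n_l-1)],\qquad \mathbb E[n_l(n_l-1)]\ge\lambda_l^2/2 .$$

By Cauchy–Schwarz,

$$\mathbb E(n_l-1)_+\ge\frac{(\mathbb E[n_l(n_l-1)])^2}{\mathbb E[n_l^2(n_l-1)]}\ge\frac{\phi(\lambda_l)}4 .$$

Deleting one probe lowers $Y$ by at most one, and at most $2Y$ probes have this effect. The Efron–Stein inequality gives $\operatorname{Var}Y\le2\mathbb EY$. For large $C_1$, therefore, $\eta^2Y\ge C_1L\sqrt b/8$ with probability at least $3/4$.

Condition on which cell contains each probe. The labels are then independent, with mean $\bar f(A_l)$ in cell $l$. The term of $T$ for an occupied cell equals $n_l^{-1}\sum_{i\ne j}\theta_i\theta_j$, summed over its probes. It has mean $(n_l-1)\bar f(A_l)^2$ and variance at most $2+4(n_l-1)\bar f(A_l)^2$. Thus $T$ has conditional mean $\Lambda\ge\eta^2Y$ and conditional variance at most $2b+4\Lambda$. The threshold in (2) is at most $15L\sqrt b$, so Chebyshev's inequality completes the proof for large $C_1$. ∎

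The difficulty in the next lemma is that carving may split a set $V_j$ among many cells. This happens only if the balls around its points are heavy, and then fewer anchors suffice.

**Lemma 2** *If $(P,Q)\in\mathcal R(N,\varepsilon)$ and $CL^7m_\star(N,\varepsilon,a_0)\le g\le n$, then (S1) rejects on a $(P,Q)$-stream with probability at least $c$.*

*Proof.* **Reduction to one level.** The hypothesis implies $N/\varepsilon\le n^2$. Discard the sets with $M(V_j)<\varepsilon/(4N)$ or $\eta_j<\varepsilon/4$. This lowers $\sum_j\eta_jM(V_j)$ by at most $\varepsilon/2$. For $x$ in a remaining set, $M(B(x,r))\ge\varepsilon/(4N)$.

The numbers $\eta_j$ and $M(B(x,r))$ now each lie in $O(L)$ dyadic ranges. Restricting the sets to the best pair of ranges retains weight $c\varepsilon/L^2$. Discard restricted sets of mass below $c\varepsilon/(2NL^2)$, and choose the best of the $O(L)$ dyadic ranges for the remaining masses.

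We obtain $N'\le N$ sets, again called $V_j$, with union $V$. There are numbers $u,\pi,\eta\in(0,1]$ such that

$$u\le M(V_j)<2u,\qquad \pi\le M(B(x,r))<2\pi\ \ (x\in V),\qquad\eta_j\ge\eta,$$

and $\varepsilon':=\eta N'u\ge c\varepsilon/L^3$. Since $V_j\subset B(x,r)$ for $x\in V_j$, we have $u<2\pi$.

For the rest of this proof, write $N,\varepsilon,a$ for $N',\varepsilon',a_0$, and put $w=Nu$. Then

$$\varepsilon=\eta w\le w\le1,\qquad\eta^2wu=\varepsilon^2/N,\qquad g\ge\gamma\,m_\star(N,\varepsilon,a),$$

where $\gamma$ is as large a constant multiple of $L$ as we wish.

Use the radius $r$ of Definition 1. Scheme (S1) includes the resulting tests, because the assignment of probes changes only at evaluated distances. A cell that meets $V_j$ lies within distance $2r$ of $V_j$. Every such cell of positive mass therefore has $|\bar f|\ge\eta$. It suffices to verify (5), with probability at least $c$ over the anchors, for one group.

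**Case 1: $g\pi\eta^2\ge\gamma$.** Let $p$ be the least power of two with $p\ge\gamma/(4\pi\eta^2)$. Then $p\le g$, and

$$p\le\frac{\gamma}{u\eta^2}=\frac{\gamma wN}{\varepsilon^2}\le wag.$$

Also $g\ge1/w$, so $b_p\ge1/w$. With probability at least $1-1/e$, one of the first $b_p$ anchors lies in $V$. Its ball $A$ satisfies $\eta^2\phi(pM(A))\ge\gamma/8$. This gives (5) with $b=1$.

**Case 2: $g\pi\eta^2<\gamma$.** Now $g<2\gamma wN/\varepsilon^2$. Comparison with $g\ge\gamma N/(a\varepsilon^2)$ gives $aw>1/2$. Since $a$ is an integer power of two, $a\ge1$. Also $\pi<\gamma/(g\eta^2)\le w$.

Put $\beta=\min\{a,g,1/(8\pi)\}$, and let $b$ be the largest power of two not exceeding $\max(1,\beta)$. Then

$$\beta/2\le b\le b_g,\qquad bw\ge1/16,\qquad 2\pi(b-1)\le1/4.$$

Use the first $b$ anchors and $p=g$.

Given $W_l\in V_j$, the expected mass of $V_j$ covered by the other balls is at most $2\pi(b-1)M(V_j)\le M(V_j)/4$. Hence $M(A_l\cap V_j)\ge u/2$ with conditional probability at least $1/2$. The number of anchors in $V$ with this property has mean at least $bw/2$. It is bounded by a binomial variable of mean at most $2bw$, so its second moment is at most $C(bw)^2$.

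By the Paley–Zygmund inequality, this number is at least $bw/4$ with probability at least $c$. On that event, the left side of (5) divided by $\sqrt b$ is at least $c\,\Xi$, where

$$\Xi=\sqrt\beta\ \frac{g\varepsilon^2}{N}\min\Big\{1,\frac{gw}{N}\Big\}.$$

This suffices in three situations.

- If $\beta=a$, then $\Xi\ge\min\{\sqrt a\,g\varepsilon^2/N,\ \sqrt a\,g^2\varepsilon^3/N^2\}\ge\gamma$.
- If $\beta<a$ and $gw<N$, then $\beta\ge g\eta^2/(8\gamma)$. Hence $\Xi\ge g^{5/2}\varepsilon^3/(\sqrt{8\gamma}\,N^2)\ge\gamma^2/\sqrt8$.
- If $gw\ge N$ and $\beta\ge N$, then $\Xi\ge g\varepsilon^2/\sqrt N\ge\gamma$.

It remains to treat $gw\ge N$ and $\beta<\min(a,N)$. Here $g\ge N$, so $\beta=1/(8\pi)$. Thus $b\pi\ge1/16$ and $b\le N\le gw$. Each point of $V$ is covered with probability at least $1-e^{-1/16}$. With probability at least $c$, the cells therefore cover a part of $V$ of mass at least $cw$. By convexity,

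$$\eta^2\sum_{l\le b}\phi(gM(A_l\cap V))\ge\eta^2b\,\phi(cgw/b)\ge c\,\eta^2gw\ge c\,g\varepsilon^2\ge c\gamma\sqrt b .$$

So (5) holds in every case, and Lemma 1(b) applies conditionally on the anchors. ∎

Scheme (S2) simulates a greedy construction locally, an idea due to Nguyen & Onak (2008). The next proof shows that a membership decision costs at most two distances on average, in every metric space.

**Lemma 3** *Let $(P,Q)\in\mathcal T_r(N,\varepsilon)$ and $CL^8\max\{m_0(N,\varepsilon,a_0),N/\varepsilon\}\le g\le n$. Then (S2) rejects on a $(P,Q)$-stream with probability at least $c-1/C_0$. The constants $c,C$ do not depend on $C_0$.*

*Proof.* **Cost.** Given a probe $z$, the balls contain $z$ independently, with a common probability $\pi(z)$. A membership decision costs one distance, followed with probability $\pi(z)$ by a search of expected length at most $1/\pi(z)$. Its expected cost is thus at most two. The whole stream has expected cost at most $2a_0gL^2\le2ag/(C_0L)$. It is abandoned with probability at most $1/C_0$. We now ignore abandonment.

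**The partition.** We may take the covering sets $V_1,\dots,V_N$ to be disjoint and Borel. Ball $l$ can meet $V_j$ only if $r\xi_l\ge d(W_l,V_j)$. Given this event, $r\xi_l\ge d(W_l,V_j)+r$ with probability at least $1/2$. In that case the ball contains $V_j$, and no later cell meets $V_j$. The expected number of cells of positive mass is therefore at most $2N$.

An anchor in $V_j$ covers $V_j$. The mass $U_b$ outside the first $b$ balls thus satisfies

$$\mathbb EU_b\le\sum_jM(V_j)(1-M(V_j))^b\le\frac N{b+1}.$$

In particular, the cells indexed by a block $I$ have expected total mass at most $N/|I|$. There are at most $L$ blocks. By Markov's inequality and a union bound, the following hold together with probability at least $0.6$:

- at most $20N$ cells have positive mass;
- $U_g\le10N/g\le\varepsilon/4$;
- every block satisfies $|I|\sum_{l\in I}M(A_l)\le\bar N:=10LN$;
- $\max_l\xi_l\le\log_2(20g)$.

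Condition on anchors and radii with these properties. Each cell has diameter at most $2r\log_2(20n)$. Some coupling of $P$ and $Q$ puts both points in the same cell with probability

$$\sum_l\min\{P(A_l),Q(A_l)\}=1-U_g-\sum_lM(A_l)|\bar f(A_l)|.$$

Definition 2 therefore gives $\sum_lM(A_l)|\bar f(A_l)|\ge3\varepsilon/4$.

Discard the cells with mass below $\varepsilon/(80N)$ or with $|\bar f|<\varepsilon/4$. This costs at most $\varepsilon/2$. Choose the best block and the best dyadic ranges for the mass and for $|\bar f|$.

We obtain $N'$ *selected* cells in one block $I$, with masses in $[u,2u)$ and $|\bar f|\ge\eta$. Put $w=N'u$, $\varepsilon'=\eta w$ and $\kappa=N'/|I|$. Then

$$\varepsilon'\ge\frac{c\varepsilon}{L^3},\qquad gu\ge1,\qquad w|I|\le\bar N,\qquad\kappa u\eta^2=\frac{\varepsilon'^2}{w|I|}\ge\frac{\varepsilon'^2}{\bar N}.$$

Moreover $g\ge\gamma\,m_0(\bar N,\varepsilon',a_0)$, where $\gamma$ is a large multiple of $L$.

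**Case 1: $gu\eta^2\ge\gamma$.** Let $p$ be the least power of two with $p\ge\gamma/(2u\eta^2)$. Then $p\le\gamma/(u\eta^2)\le\min(g,\kappa a_0g)$. At least $1/\kappa$ indices are therefore drawn from $I$. With probability at least $1-1/e$, one of them is selected. That cell satisfies (5) with $b=1$, since $\eta^2\phi(pu)\ge\gamma/4$.

**Case 2: $gu\eta^2<\gamma$.** Then $\kappa>g\varepsilon'^2/(\gamma\bar N)\ge1/a_0$, so $a_0>1$. With $p=g$ the scheme draws $b=\min(|I|,a_0)$ indices, and $b\kappa\ge1$. The number of selected cells drawn is hypergeometric, with mean $b\kappa$ and variance at most $b\kappa$. It is at least $b\kappa/2$ with probability at least $c$. The left side of (5) divided by $\sqrt b$ is then at least

$$\frac{\sqrt b\,g\varepsilon'^2}{4w|I|}\ge\frac14\min\Big\{\frac{\sqrt{a_0}\,g\varepsilon'^2}{\bar N},\ \frac{g\varepsilon'^2}{\sqrt{\bar N}}\Big\}\ge\frac\gamma4 .$$

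For $b=|I|$ we used $w\sqrt{|I|}\le\sqrt{w|I|}\le\sqrt{\bar N}$. Lemma 1(b) finishes both cases. ∎

**Proof of Theorem 1.** There are at most $n$ streams, each with at most $2L^2n^3$ tests. In a window with no change, the labels are independent of the retained observations and of the other random choices. These determine all cells and the decision to abandon a stream. By Lemma 1(a), some change-free window is rejected with probability at most $2L^2n^4e^{-5L}\le\alpha/2$. Otherwise the true segmentation is feasible, so $\widehat K\le K$.

Each term of (3) grows by a factor of at most $2C_0L^3$ when $a$ is replaced by $a_0$. For change $k$, let $g$ be the least power of two above $CL^{11}\mu_k$, with $C$ large enough for Lemma 2 or 3. Put $h=2gR$. Choose the constant in the theorem so that $4h\le CL^{12}\mu_k$.

Under the condition in (ii), $4h\le m_k$. The window with $i=\lfloor t_k/h\rfloor$ lies in $(t_k-2h,t_k+2h]$. Its first and last thirds have laws $P_{k-1}$ and $P_k$, and its $R$ streams are independent. For large $C_0$, each rejects with probability at least $c/2$, and $(1-c/2)^R\le\alpha/(2n)$.

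A union bound shows that all these windows are rejected with probability at least $1-\alpha/2$. Each rejected window is split by a point of $\widehat T$, which proves (ii). The intervals in (ii) are disjoint for different $k$. Together with (i), this gives the last assertion. ∎

#### A.1.2 Proofs of Theorem 2 and Corollary 1

Consider procedures that receive two samples of size $m$ and evaluate at most $am$ distances. Call a random pair $(P,Q)$ on a finite metric space *$(m,a)$-hard* if, for every such procedure, the output laws under $(M,M)$ and under $(P,Q)$ are within $1/4$ in total variation. Both laws are averaged over the random pair. We call these two hypotheses the null and the alternative.

In our spaces every point has a *colour*, and all pairs with different colours are at the same distance. We first bound the rate at which a procedure can find equal colours.

**Lemma 4** *Let items have i.i.d. colours, each colour having probability at most $\nu$, and marks independent of the colours. A procedure makes at most $q$ adaptive comparisons of distinct items. Each answer says whether the colours agree, and may depend on the two marks if they do.*

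*Call an item exposed once it has been in an agreeing comparison, or in $\lceil1/(2\nu)\rceil$ comparisons. Let the history consist of the random seed, the answers, and the colours and marks of the exposed items.*

*(a) Given the history and all other colours, an unexposed item has any given colour with probability at most $2\nu$.*

*(b) The expected number of exposed items is at most $8\nu q$.*

*Proof.* The history only tells us that an unexposed item differs in colour from the items it has been compared with. Every colour outside this list produces the same history. The list has total probability less than $1/2$, which proves (a).

A comparison involving an unexposed item therefore agrees with probability at most $2\nu$. Agreements expose at most $4\nu q$ items in expectation. The rule on the number of comparisons exposes at most $2q/\lceil1/(2\nu)\rceil\le4\nu q$ more. ∎

The first family is that of Paninski (2008), equipped with an ultrametric.

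**Lemma 5** *Let $\varepsilon\le1/100$ and $\Omega=\{1,\dots,N\}\times\{\pm1\}$. Distinct points are at distance $1$ if their first coordinates agree, and at distance $2$ otherwise. For independent fair signs $\zeta_j$, put*

$$P(j,\sigma)=\frac{1+2\varepsilon\sigma\zeta_j}{2N},\qquad Q(j,\sigma)=\frac{1-2\varepsilon\sigma\zeta_j}{2N}.$$

*Then $(P,Q)\in\mathcal R(N,\varepsilon)$. The pair is $(m,a)$-hard if $\min(a,N)\le\varepsilon^{-4}$ and $m\le c\,m_0(N,\varepsilon,a)$.*

*Proof.* For membership take $r=0$, $V_j=\{(j,1)\}$ and $\eta_j=2\varepsilon$.

Use $j$ as the colour and $\sigma$ as the mark, and put $\delta=2\varepsilon$. Let $n_j$ count the observations of colour $j$, and let $e_j$ count those eventually exposed. Write $\mathbb E_0$ for expectation under the null, and put $a'=\min(a,N)$. Lemma 4 gives

$$E:=\mathbb E_0\sum_je_j\le\min(8am/N,\,2m)\le8ma'/N.$$

**Information per exposed item.** The colours have the same law under both hypotheses. Condition on all colours and on the seed, and reveal marks one at a time as items become exposed. These marks determine the output.

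Multiply each mark by $+1$ or $-1$ according to its sample. Let $S_j$ be the running sum of the revealed products of colour $j$. Under the null, the next product is a fair sign. Under the alternative, if it has colour $j$, its conditional mean is

$$\mu=\delta\tanh(S_j\operatorname{artanh}\delta),\qquad|\mu|\le\delta\min(1,2\delta|S_j|).$$

This step contributes $-\frac12\log(1-\mu^2)\le\mu^2$ to $\mathrm{KL}:=\mathrm{KL}(\text{null}\,\|\,\text{alternative})$. In particular, $\mathrm{KL}\le\delta^2E$.

Under the null, $S_j$ is a martingale, and the colour of the next revealed item is predictable. Let $S_j^{\rm end}$ be the final value of $S_j$. Since $S_j^2$ is a submartingale, conditionally on the colours,

$$\mathbb E_0\sum_{\text{steps of colour }j}S_j^2\le\mathbb E_0\big[e_j(S_j^{\rm end})^2\big]\le n_j\,\mathbb E_0(S_j^{\rm end})^2=n_j\,\mathbb E_0e_j .$$

Hence also $\mathrm{KL}\le4\delta^4\,\mathbb E_0\sum_jn_je_j$.

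**Sizes of the discovered colours.** We no longer condition on all colours. Condition instead on the history at the step when colour $j$ is first exposed. At most two items of that colour are then exposed. By Lemma 4(a), the conditional mean of $\exp(n_j)$ is at most

$$e^2\{1+2(e-1)/N\}^{2m}\le\exp(2+7m/N).$$

Put $\tau=4+14m/N$. For $y\ge0$ we have $y^2\mathbb I\{y>\tau\}\le4\exp(y-\tau/2)$. The conditional mean of $n_j^2\mathbb I\{n_j>\tau\}$ is therefore at most $4$. Since

$$n_je_j\le\tau e_j+n_j^2\,\mathbb I\{n_j>\tau,\ e_j\ge1\},$$

we obtain $\mathbb E_0\sum_jn_je_j\le(\tau+4)E$. Combining the bounds gives

$$\mathrm{KL}\le C\min\{\varepsilon^2,\ \varepsilon^4(1+m/N)\}\,\frac{ma'}N .$$

If $a'\le1$, then $m\le cN/(a'\varepsilon^2)$, and $\mathrm{KL}\le Cc$. If $1<a'\le\varepsilon^{-4}$, then $m\le cN/(\sqrt{a'}\,\varepsilon^2)$, and $\mathrm{KL}\le C(c\varepsilon^2\sqrt{a'}+c^2)\le C(c+c^2)$. For small $c$, Pinsker's inequality finishes the proof. ∎

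In the second family, pairs of observations carry no information, and informative triples are hidden among uninformative ones. Masking by heavy elements goes back to Batu et al. (2013). Diakonikolas et al. (2015) cancel pairs on the line by means of an order pattern. We use a metric construction.

**Lemma 6** *Let $\varepsilon\le1/100$, $N\ge10^4$ and $m\le cN/\varepsilon$. Suppose that $\min(a,m)\,\varepsilon^6m^4/N^4\le c$. Then some finite metric space of diameter $4$ carries an $(m,a)$-hard pair that always belongs to $\mathcal R(N,\varepsilon)$.*

*Proof.* **The space.** Put $H=C_2m$ for a large integer constant $C_2$. Take $N+H$ colours, with distance $4$ between points of different colours. Each colour consists of six finite sets $E^\pm,F^\pm,G^\pm$ of equal size, called *clouds*. Distinct points of one colour are at distance

- $1$, if both lie in $E^+$, both lie in $E^-$, or one lies in $F^+$ and the other in $F^-$;
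- $2$, if both lie in $F^+$, both lie in $F^-$, or one lies in $G^+$ and the other in $G^-$;
- $3$, otherwise.

Two consecutive steps of length $1$ end at distance at most $2$, so this is a metric.

Fix the signs of two distinct points, and choose their letters $E,F,G$ independently and uniformly. Their distance equals $1,2,3$ with probabilities $1/9,1/9,7/9$, *whatever the signs are*.

Take the clouds so large that two of the $2m$ observations coincide with probability at most $1/100$. At this cost under each hypothesis, we may compute distances as though all observations were distinct.

**The laws.** Declare each colour *light* with probability $N/(N+H)$, independently, and *heavy* otherwise. Give heavy colours weight $1$ and light colours weight $\lambda=48\varepsilon H/N$. For small $c$, $\lambda\le1/4$.

Both $P$ and $Q$ choose a colour with probability proportional to its weight. On a heavy colour, both are uniform. On a light colour, $P$ is uniform on the three positive clouds and $Q$ is uniform on the three negative clouds. Thus $M$ is uniform within every colour.

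Except with probability $4/N+4/H$, there are between $N/2$ and $2N$ light colours, and between $H/2$ and $2H$ heavy ones. On this event the total weight is at most $4H$. Take $r=1$, and let the $V_j$ be the clouds $E^+$ of between $N/2$ and $N$ light colours. Each is at distance at least $3$ from all other points, and $f=1$ on it. Their total mass is at least $(N/2)\lambda/(6\cdot4H)=\varepsilon$. So $(P,Q)\in\mathcal R(N,\varepsilon)$.

Our random pair is the one conditioned on this event. We analyse the unconditioned pair, at a further cost of $4/N+4/H$ under each hypothesis.

**Information per colour.** For each sample and each colour, independently draw a Poisson number of observations with mean equal to the weight. Order each sample at random, and give the procedure its first $m$ observations. Declare the run void if either sample has fewer than $m$. For large $C_2$ this has probability at most $1/100$. Otherwise, given the weights, the procedure sees i.i.d. samples from the correct laws.

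Condition on the colours of all the Poisson observations in both ordered samples. They have the same law under both hypotheses. The light or heavy types remain independent across colours. A colour with $\ell$ observations is light with conditional probability

$$\rho_\ell\le\frac NH\cdot\frac{e^{-2\lambda}\lambda^\ell}{e^{-2}}\le48e^2\varepsilon\lambda^{\ell-1}.$$

This is at most $1/2$ for $\ell\ge3$.

The distance matrices inside different colours are conditionally independent. For a given colour, let $\nu_0$ be the null law of its matrix. The law under the alternative is $(1-\rho_\ell)\nu_0+\rho_\ell\nu_1$, where $\nu_1\le2^\ell\nu_0$. For $\ell\le2$, the pair calculation above gives $\nu_1=\nu_0$. For $\ell\ge3$, bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}\big(\nu_0\,\|\,(1-\rho_\ell)\nu_0+\rho_\ell\nu_1\big)\le\frac{2^\ell\rho_\ell^2}{1-\rho_\ell}\le C\varepsilon^2\lambda^4 .$$

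**The number of colours opened.** Reveal the whole matrix of a colour when the procedure first compares two of its observations, and call that colour *opened*. The revealed matrices determine the output. By the chain rule, the total divergence is at most $C\varepsilon^2\lambda^4$ times the null expectation of the number of opened colours.

At most $m$ colours are opened. Given the weights and a run that is not void, Lemma 4 applies under the null, with clouds as marks. We may take $\nu=2/(1+B)$, where $B$ is the number of heavy colours. Since $B$ is binomial with mean $H$, we have $\mathbb E[1/(1+B)]\le1/H$. The expected number of opened colours is therefore at most $16am/H\le16a$. Thus

$$\mathrm{KL}\le C\varepsilon^2\lambda^4\min(a,m)\le C\min(a,m)\,\varepsilon^6m^4/N^4 .$$

Pinsker's inequality and the three exceptional probabilities give total variation at most $1/4$ for small $c$. ∎

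**Proof of Theorem 2.** We first show that $m\le c\,m_\star(N,\varepsilon,a)$ yields an $(m,a)$-hard pair in $\mathcal R(N,\varepsilon)$.

If $\min(a,N)>\varepsilon^{-4}$, direct comparison of the terms in (3) gives $m_\star>m_0$. Hence Lemma 5 applies whenever $m_\star=m_0$. If instead $m_\star>m_0$, then (4) gives $N>\varepsilon^{-2}\ge10^4$ and $m_\star\le N/\varepsilon$. In this case $m_\star$ is one of the last two terms in (3). Therefore $a\varepsilon^6m^4/N^4\le c^4$ or $\varepsilon^6m^5/N^4\le c^5$, and Lemma 6 applies.

Since $m_\star(N,\varepsilon,11a)\ge m_\star(N,\varepsilon,a)/11$, reducing $c$ gives a $(3m,11a)$-hard pair.

Put $J=\lfloor n/(2m)\rfloor$. Divide the sequence into $J$ blocks, each made of two parts with lengths between $m$ and $3m$. Give each block its own copy of the hard space, at distance $10$ from the other copies, and its own independent pair $(P,Q)$.

In the *baseline* sequence, each block is drawn from its own $M$. It has $J-1$ changes. In the *$j$th modification*, the two parts of block $j$ are drawn from its $P$ and $Q$, which gives $J$ changes. Every change between blocks lies in $\mathcal R(N,\varepsilon)$: take one entire copy as $V_1$, with $r=4$ and $\eta_1=1$.

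Suppose a procedure errs with probability less than $1/4$ on every sequence in the class. Under the baseline, averaged over the random pairs, some block $j$ receives at most $an/J\le4am$ internal comparisons in expectation. Let $\mathcal A$ be the event that $\widehat K=J-1$ and that block $j$ receives at most $32am$ internal comparisons. By Markov's inequality, $\mathcal A$ has baseline probability above $5/8$.

A procedure for block $j$ alone can decide whether $\mathcal A$ occurs. It simulates the other blocks and stops before exceeding $32am$ comparisons. Hardness implies that $\mathcal A$ has probability above $3/8$ under the $j$th modification. There $\widehat K=J-1$ is an error. This contradiction proves (a).

For (b), we have $m_\star=m_0$ by (4). Use Lemma 5 with $\lfloor N/4\rfloor$ colours, which applies because $\min(11a,N)\le11\varepsilon^{-2}\le\varepsilon^{-4}$. Multiply all distances by a positive constant exceeding $2r\log_2(20n)$. Any two consecutive laws are then supported on at most $N$ points in total, and their total variation distance is at least $2\varepsilon$. All changes therefore lie in $\mathcal T_r(N,\varepsilon)$, and the same argument applies. ∎

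**Proof of Corollary 1.** Choose $r$ with $(3r)^s=\varepsilon/2$. Partition the space into at most $N=\lfloor2r^{-D}\rfloor$ Borel sets $V_j$ of diameter at most $r$. Put $\eta_j=\sup_{V_j}|f|-\varepsilon/2$, and keep the sets with $\eta_j>0$. A point within $2r$ of $V_j$ is within $3r$ of every point of $V_j$, so the sign condition of Definition 1 holds. Also

$$\sum_j\eta_jM(V_j)\ge\int|f|\,dM-\varepsilon/2\ge\varepsilon/2 .$$

Thus $(P,Q)\in\mathcal R(N,\varepsilon/2)$. By (4) and the range of $a$, $m_\star(N,\varepsilon/2,a)\le C\bar m$. Theorem 1 with $\alpha=1/4$ gives the upper bound.

For the lower bound, put $\rho=(4\varepsilon)^{1/s}$. Take the family of Lemma 5 with $N=\lfloor(2\rho)^{-D}\rfloor\ge1$, and multiply its distances by $\rho$. The space has $2N$ points and diameter at most $2\rho$, so the covering condition holds. The function $f=\pm2\varepsilon$ satisfies the Hölder condition, and the total variation distance is $2\varepsilon$. Finally, $m_0(N,\varepsilon,2a)\ge c\bar m$. When $m$ is a sufficiently small multiple of $\bar m$, Lemma 5 shows that the two error probabilities sum to at least $3/4$. ∎

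### A.2 Limitations and Future Work

The lower bounds are worst-case statements over metric spaces, for procedures that see only distances between observations. A particular space may be easier, for example one that supports fast nearest-neighbour search.

For transport-separated changes, the bounds are shown to match only when $\min(a,N)\le\varepsilon^{-2}$. We do not know whether the term $N/\varepsilon$ in Theorem 1 is necessary outside that range. Scheme (S2) also needs the resolution as an input, and Definition 2 contains a logarithmic gap between the covering scale and the transport scale.

We have not optimized the constants or the exponent of $L$, and we make no claim about performance at moderate sample sizes. Theorem 1 locates each change within its detection scale, and finer localization may be possible when segments are much longer. Serial dependence is not covered.
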